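# Exact Nash Equilibria in Regularized Mean-field Games with Finitely Many Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the finite-agent game behind a regularized mean-field game has an exact Nash equilibrium in stationary policies that use only the agent's own state. The usual contraction condition does not guarantee one: we construct a game that satisfies it and has no stationary Nash equilibrium for any number of agents $N\ge2$, however strong the regularization. If the transition probabilities are positive, however, an exact equilibrium exists without contraction, and a regularization that vanishes with $N$ is enough. We determine the optimal order of this regularization. For stable population dynamics it is $N^{-1/2}$ in Lipschitz models and $N^{-1}$ in smooth models. For sufficiently unstable dynamics it is a slower power, determined by the discount factor and the expansion rate.

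## 1 Introduction

This paper concerns the existence of Nash equilibria in regularized discounted games with many agents. Each agent observes its own state and chooses a distribution over actions. Its reward and its next state also depend on the empirical distribution of all states, which it does not observe. In the infinite-population limit, this distribution is replaced by a constant, and the agent solves a Markov decision process (MDP). With finitely many agents, it must instead optimize a memoryless policy in a partially observed problem. Such problems lack the convex structure of MDPs [16], and games with imperfect recall can fail to have equilibria [17].

Mean-field games were introduced by Lasry and Lions [13] and by Huang, Malhamé and Caines [11]. In discrete models, a mean-field equilibrium is known to give an *approximate* Nash equilibrium of the finite-agent game [5, 15]. Anahtarci, Kariksiz and Saldi [1] introduced the regularized stationary model studied here. They use a strongly convex regularizer to make the mean-field equilibrium operator contractive; see [3, 4] for later contraction results. They also define exact Nash equilibria of the finite-agent game, but turn to approximate ones because of the decentralized information.

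The closest quantitative results are due to Yardim, Goldman and He [18]. They show that a stationary mean-field equilibrium is an $O(N^{-1/2})$-Nash equilibrium when the population dynamics is non-expansive, and they give an expansive example with a slower rate. An $O(N^{-1/2})$ bound for entropy-regularized games appears in [8]. Exact equilibria are known when agents observe the whole population [6, 10], and in models with independent state processes [2, 13, 14]. These results do not cover the game in [1].

We ask whether regularization produces an *exact* equilibrium of that game, and how much of it is needed. The answer has three parts.

1. The assumptions of [1] do not imply existence, for any $N\geq2$ (Theorem 1).
2. If transition probabilities are positive, an equilibrium exists once the strong convexity constant exceeds a multiple of an explicit rate $\varepsilon_N\to0$ (Theorem 2).
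3. This rate is optimal for every discount factor, expansion rate and smoothness exponent considered (Theorem 3).

For positive transition probabilities, we also sharpen the approximation results. A fixed regularizer improves the error $O(N^{-1/2})$ to $O(N^{-1})$, and to $O(N^{-2})$ in smooth models. Without regularization, we obtain matching bounds that include the expansive case. The lower bound applies to every common stationary policy, not only to the mean-field one.

The rest of the paper is arranged as follows. Section 2 recalls the mean-field model. Section 3 describes the finite-agent game and states the results. Section 4 proves existence, and Section 5 gives the two counterexamples. Section 6 concludes, and the Appendix contains the probabilistic estimates.

**Notation.** For a finite set $\mathsf E$, $\mathcal P(\mathsf E)$ is the set of probability distributions on $\mathsf E$, and $\delta_e$ is the unit vector at $e$. We write $\|\cdot\|$ for the $l_1$-norm, $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $y_+$ for the coordinatewise positive part. For policies, $\|\sigma-\sigma'\|=\max_x\|\sigma(x)-\sigma'(x)\|$. Positive constants $c,C$ may change from line to line. They depend only on the game and on the bound $\bar\Omega$ below, and never on $N$, $\rho$ or the policies.

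## 2 Mean-Field Games

A game consists of finite state and action spaces $\mathsf X$ and $\mathsf A$, a transition probability $p(\cdot|x,a,\mu)$, a reward $r(x,a,\mu)\ge0$, and a discount factor $\beta\in(0,1)$. Here $\mu\in\mathcal P(\mathsf X)$ is the mean-field term. For $u\in\mathsf U:=\mathcal P(\mathsf A)$, let $P(\cdot|x,u,\mu)$ and $R(x,u,\mu)$ be the averages of $p$ and $r$ over $a\sim u$. A policy is a map $\pi:\mathsf X\to\mathsf U$, and $\Pi$ is the set of policies. The following condition from [1] is in force throughout.

**Assumption 1.** With respect to the distance $1_{\{x\ne\hat x\}}+2\cdot1_{\{a\ne\hat a\}}+\|\mu-\hat\mu\|$, the reward $r$ is $L_1$-Lipschitz and the kernel $p$ is $K_1$-Lipschitz.

The population map of a policy and its set of invariant distributions are
$$\Gamma_\pi(\mu)=\sum_xP(\cdot|x,\pi(x),\mu)\,\mu(x),\qquad \Lambda(\pi)=\{\mu:\Gamma_\pi(\mu)=\mu\}.$$

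### 2.1 Regularized Mean-Field Games

A regularizer is a continuous function $\Omega:\mathsf U\to[0,\bar\Omega]$ that is $\rho$-strongly convex with respect to $\|\cdot\|$, where $\rho\ge0$. The one-stage reward becomes $R(x,u,\mu)-\Omega(u)$. A pair $(\pi_*,\mu_*)$ is a *mean-field equilibrium* if $\mu_*\in\Lambda(\pi_*)$ and $\pi_*$ is optimal in the discounted MDP with the mean-field term frozen at $\mu_*$.

If $\rho>0$, the MDP frozen at $\mu$ has a unique optimal policy $f_\mu$. The mean-field equilibrium operator is $H(\mu)=\Gamma_{f_\mu}(\mu)$. The second condition of [1] is the following.

**Assumption 2.** We have $K_1<2/3$ and
$$\frac{3K_1}{2}\left(1+\frac{L_1}{\rho(1-\beta)(1-\beta K_1/2)}\right)<1.$$

For differentiable $\Omega$, this makes $H$ a contraction [1, Proposition 2], so the mean-field equilibrium is unique. Our existence theorem uses a different condition, with parameters $\gamma>0$ and $s\in[1,2]$.

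**Assumption 3.**

(a) There is $p_0>0$ such that $p(y|x,a,\mu)\ge p_0$ for all arguments.

(b) Every $\Gamma_\pi$ is $\gamma$-Lipschitz.

(c) If $s>1$, then $p$ and $r$ are differentiable in $\mu$, with $(s-1)$-Hölder derivatives.

Only (a) is a restriction, since (b) and (c) always hold with $\gamma=1+K_1$ and $s=1$.

## 3 Finite Agent Game

There are $N\geq 2$ agents, whose initial states are i.i.d. with law $\mu_0$. Let $e_t=\frac1N\sum_i\delta_{x_i(t)}$. Under a profile $\boldsymbol\pi=(\pi^1,\dots,\pi^N)\in\Pi^N$, the next states are conditionally independent with laws $P(\cdot|x_i(t),\pi^i(x_i(t)),e_t)$. Agent $i$ receives
$$J_i(\boldsymbol\pi)=E\sum_{t\ge0}\beta^t\big[R(x_i(t),\pi^i(x_i(t)),e_t)-\Omega(\pi^i(x_i(t)))\big].$$

**Definition 1.** A profile is a *$\delta$-Nash equilibrium* for $\mu_0$ if no agent can gain more than $\delta$ by switching to another policy in $\Pi$, with $\mu_0$ held fixed. For $\delta=0$, it is a *Nash equilibrium*. The pair $(\boldsymbol\pi,\mu_0)$ is *stationary* if $\mu_0\in\Lambda\big(\frac1N\sum_i\pi^i\big)$.

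When all agents use $\pi$, stationarity is the condition $\mu_0\in\Lambda(\pi)$ imposed in [1, Theorem 1].

**Theorem 1.** There exist a game with $p$ and $r$ affine in $\mu$, a quadratic regularizer $\Omega_0$, and a number $\lambda_0$ with the following property. For every $\lambda\ge\lambda_0$, the game with $\Omega=\lambda\Omega_0$ satisfies Assumptions 1 and 2, but for every $N\ge2$ it has no stationary Nash equilibrium. It has no Nash equilibrium for $\mu_0=\mu_*$ either.

To state the positive result, define
$$\varepsilon_N:=\sum_{t\ge0}\beta^t\min\left\{1,\frac{\gamma^t}{\sqrt N}\right\}^{s}\asymp\begin{cases}N^{-s/2},&\beta\gamma^s<1,\\ N^{-s/2}\ln N,&\beta\gamma^s=1,\\ N^{-\ln(1/\beta)/(2\ln\gamma)},&\beta\gamma^s>1.\end{cases}$$

**Theorem 2.** Under Assumption 3, there is a constant $C$ such that, whenever $\rho\ge C\varepsilon_N$, the $N$-agent game has a stationary Nash equilibrium in which all agents use the same policy $\pi_N$. This policy and the initial distribution $\mu_N$ satisfy
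$$\|\pi_N-f_{\mu_N}\|+\|H(\mu_N)-\mu_N\|\le C\varepsilon_N/\rho .$$

In particular, if $\Omega$ is fixed and $H$ is a contraction, then $\|\mu_N-\mu_*\|=O(\varepsilon_N)$.

**Theorem 3.** For all $\beta\in(0,1)$, $\gamma>0$ and $s\in[1,2]$, there are a game with five states and three actions satisfying Assumptions 1 and 3, and a constant $c>0$, such that the following hold for all large $N$.

(a) If $\Omega=0$, no stationary pair in which all agents use the same policy is a $c\varepsilon_N$-Nash equilibrium.

(b) If $\max\Omega\le(1-\beta)c\varepsilon_N$, there is no stationary Nash equilibrium, symmetric or otherwise.

**Remark 1.** The entropy regularizer $\Omega(u)=\lambda\big(\sum_au(a)\ln u(a)+\ln|\mathsf A|\big)$, with $\lambda\le1$, has $\rho=\lambda$ and $\max\Omega=\lambda\ln|\mathsf A|$. Hence the worst-case threshold for existence is $\lambda\asymp\varepsilon_N$. At this level, regularization changes each $J_i$ by $O(\varepsilon_N)$. By Theorem 3(a), a common policy can be forced to incur an error of that order anyway.

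## 4 Best-Response Operator

Throughout this section, Assumption 3 holds. Fix $\pi\in\Pi$ and $\mu\in\Lambda(\pi)$. Let $\mu_0=\mu$, and let agents $2,\dots,N$ use $\pi$. We will show that agent 1 has a unique best response.

The regularizer need not be smooth, so we treat its values as separate variables. For $\sigma\in\Pi$ and $w\in[0,\bar\Omega]^{\mathsf X}$, let $V(\sigma,w)$ be the discounted reward of agent 1 when it uses $\sigma$ and receives $R(x,\sigma(x),e_t)-w(x)$. Thus $J_1=V(\sigma,\Omega\circ\sigma)$. Let $\bar V(\sigma,w)$ be the corresponding reward in the MDP frozen at $\mu$, with initial law $\mu$.

**Lemma 1.** The functions $\bar V$ and $V$ are twice continuously differentiable. Together with their derivatives up to order two, $\bar V$ is bounded by $C$ and $V-\bar V$ is bounded by $C\varepsilon_N$.

*Proof.* See Appendix 7.1. ∎

Derivatives in $\sigma(x)$ are taken along vectors with zero sum. Define
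$$d_\sigma(x)=-\frac{\partial V}{\partial w(x)}=\sum_t\beta^t\Pr(x_1(t)=x),\qquad q_x(\sigma,w)=\frac{\nabla_{\sigma(x)}V(\sigma,w)}{d_\sigma(x)},$$
and define $\bar d_\sigma$ and $\bar q_x$ from $\bar V$ in the same way. Both $d_\sigma(x)$ and $\bar d_\sigma(x)$ are at least $\mu(x)\ge p_0$. By Lemma 1, $q$ and $\bar q$ are bounded by $C$, while $D:=q-\bar q$ is bounded by $C\varepsilon_N$ and is $C\varepsilon_N$-Lipschitz in $(\sigma,w)$.

**Proposition 1.** Let $\rho>0$. Every best response $\sigma$ satisfies $\|\sigma-f_\mu\|\le C\varepsilon_N/\rho$. If $\rho\ge C\varepsilon_N$ for a sufficiently large $C$, the best response is unique.

*Proof.* Best responses exist by compactness. Let $\sigma$ be one, and put $w=\Omega\circ\sigma$. Replace $\sigma(x)$ by $\sigma(x)+h(u-\sigma(x))$. By convexity, $w(x)$ increases by at most $h(\Omega(u)-w(x))$. Since $V$ is decreasing in $w$, letting $h\downarrow0$ shows that $q_x(\sigma,w)$ is a subgradient of $\Omega$ at $\sigma(x)$. Strong convexity then gives
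$$\langle q_x(\sigma,w),u-\sigma(x)\rangle-\Omega(u)+w(x)\le-\frac\rho2\|u-\sigma(x)\|^2\quad\text{for all }u\in\mathsf U.\tag{1}$$

Next we use the performance difference identity [12] in the frozen MDP. Let $v,v'$ be the value vectors of $(\sigma,w)$ and $(\sigma',w')$, and let $P',R'$ be the kernel and reward vector of $\sigma'$. Then
$$v'-v=(I-\beta P')^{-1}(R'-w'+\beta P'v-v).$$
Put $Q_x(a)=r(x,a,\mu)+\beta\sum_yp(y|x,a,\mu)v(y)$. Averaging over $\mu$ yields
$$\bar V(\sigma',w')-\bar V(\sigma,w)=\sum_x\bar d_{\sigma'}(x)\big[\langle Q_x,\sigma'(x)-\sigma(x)\rangle-w'(x)+w(x)\big].$$
Differentiating at $(\sigma',w')=(\sigma,w)$ shows that $Q_x$ and $\bar q_x(\sigma,w)$ differ by a multiple of $\mathbf 1$. Hence, for $w'=\Omega\circ\sigma'$ and $z_x=\sigma'(x)-\sigma(x)$, inequality (1) gives
$$\bar V(\sigma',w')-\bar V(\sigma,w)\le-\sum_x\bar d_{\sigma'}(x)\Big[\langle D_x(\sigma,w),z_x\rangle+\frac\rho2\|z_x\|^2\Big].\tag{2}$$
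For $\sigma'=f_\mu$, the left side is nonnegative. This proves the first claim.

Now let $\sigma'$ be a second best response. The regularizer has subgradients bounded by $C$ at both $\sigma(x)$ and $\sigma'(x)$, so
$$\|w'-w\|\le C\|\sigma'-\sigma\|.\tag{3}$$
Add (2) to the same inequality with $\sigma$ and $\sigma'$ interchanged. We obtain
$$\rho p_0\|\sigma'-\sigma\|^2\le\sum_x\big\langle\bar d_\sigma(x)D_x(\sigma',w')-\bar d_{\sigma'}(x)D_x(\sigma,w),z_x\big\rangle\le C\varepsilon_N\|\sigma'-\sigma\|^2 .$$
The last step uses (3), the two bounds on $D$, and the Lipschitz continuity of $\bar d$. Thus $\sigma'=\sigma$ if $\rho p_0>C\varepsilon_N$. ∎

*Proof of Theorem 2.* Let $Z=\{(\pi,\mu):\mu\in\Lambda(\pi)\}$, a nonempty compact set. By Proposition 1, the best response $\mathcal B(\pi,\mu)$ is unique on $Z$. It is continuous there by Berge's maximum theorem. Using Tietze's theorem and the projection onto the convex set $\Pi$, extend it to a continuous map $\mathcal B:\Pi\times\mathcal P(\mathsf X)\to\Pi$.

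By Brouwer's theorem, the map $(\pi,\mu)\mapsto(\mathcal B(\pi,\mu),\Gamma_\pi(\mu))$ has a fixed point $(\pi_N,\mu_N)$. The second coordinate shows that this point lies in $Z$. The first then shows that $\pi_N$ is a true best response to itself. Finally, Proposition 1 bounds $\|\pi_N-f_{\mu_N}\|$, and
$$\|H(\mu_N)-\mu_N\|=\|\Gamma_{f_{\mu_N}}(\mu_N)-\Gamma_{\pi_N}(\mu_N)\|\le\|f_{\mu_N}-\pi_N\|.\qquad∎$$

The same estimates apply to the mean-field policy itself.

**Corollary 1.** Under Assumption 3, let $(\pi_*,\mu_*)$ be any mean-field equilibrium. Then $(\pi_*,\dots,\pi_*)$ is a $C\varepsilon_N$-Nash equilibrium for $\mu_0=\mu_*$. If $\rho>0$, it is also a $C\varepsilon_N^2/\rho$-Nash equilibrium.

*Proof.* Let $\sigma$ be a best response. Since $\pi_*$ is optimal in the frozen MDP, the gain from $\sigma$ is at most
$$(V-\bar V)(\sigma,\Omega\circ\sigma)-(V-\bar V)(\pi_*,\Omega\circ\pi_*).$$
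By Lemma 1, this is at most $C\varepsilon_N$. The argument for (1), applied to $\bar V$, gives bounded subgradients at each $\pi_*(x)$. So (3) holds with $\sigma'=\pi_*$, and the gain is also at most $C\varepsilon_N\|\sigma-\pi_*\|\le C\varepsilon_N^2/\rho$. ∎

## 5 Games Without Equilibria

Both examples contain a rock–paper–scissors interaction of the unstable type familiar from evolutionary game theory [9]. It forces the agents to behave alike, and it defeats every common pure choice. A finite-population effect then rules out mixing. The first step rests on the following observation, which is the Lasry–Lions monotonicity computation [13] applied to two agents.

**Lemma 2.** Suppose that $J_i=\Psi(\pi^i)+\sum_{j\ne i}B(\pi^i,\pi^j)$ for all $i$. In every Nash equilibrium, for all $i\ne j$,
$$B(\pi^i,\pi^i)+B(\pi^j,\pi^j)-B(\pi^i,\pi^j)-B(\pi^j,\pi^i)\le0.$$

*Proof.* Agent $i$ does not gain by switching to $\pi^j$, and agent $j$ does not gain by switching to $\pi^i$. Add these two inequalities. ∎

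Indices in $\{1,2,3\}$ are read modulo 3.

### 5.1 Proof of Theorem 1

**The model.** The actions are $0,1,2,3$. There are three signal states $\xi_k$, three record states $\mathsf c_k$, a decision state $\mathsf d$, a guessing state $\mathsf g$, and an idle state $\mathsf o$. With $\kappa=1/100$, the transitions are as follows.

- The next state is $\mathsf d$ with probability $1/4$.
- It is $\xi_k$ with probability $\frac16+\kappa(1_{\{k=l\}}-\frac13)$ from $\xi_l$, and with probability $\frac16$ from every non-signal state.
- From $\mathsf d$, action $k\ne0$ leads to $\mathsf c_k$ with probability $\kappa$ and to $\mathsf g$ with probability $\kappa\mu(\xi_k)$. These states cannot be entered otherwise.
- All remaining probability goes to $\mathsf o$.

The reward is 2 plus a bonus. At $\mathsf c_k$, the bonus is $\mu(\mathsf c_{k-1})-2\mu(\mathsf c_{k+1})$. At $\mathsf g$ under action $k\ne0$, it is $\mu(\xi_k)-\frac13\sum_l\mu(\xi_l)$. In all other cases it is zero. Let $\Omega_0(u)=\frac12\sum_{k=1}^3u(k)^2$.

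Assumption 1 holds with $K_1=8\kappa$, and $\lambda\Omega_0$ is $(\lambda/12)$-strongly convex. So, for any $\beta$, Assumption 2 holds when $\lambda$ is large. The unique mean-field equilibrium is $\pi_*\equiv\delta_0$, because all bonuses vanish at its invariant distribution. In particular, $\mu_*(\mathsf g)=0$.

Suppose that a Nash equilibrium exists, and that either it is stationary or $\mu_0=\mu_*$. Outside $\mathsf d$ and $\mathsf g$, actions affect only the agent's own regularization cost. We may therefore assume that action 0 is used there. Let $u^i,v^i\in\mathbb R_+^3$ be agent $i$'s probabilities of actions $1,2,3$ at $\mathsf d$ and $\mathsf g$, respectively. In both cases,
$$\mu_0(\xi_k)=\frac16,\qquad\mu_0(\mathsf d)=\frac14,\qquad\mu_0(\mathsf g)\le\frac{\kappa}{24}\max_j\|u^j\|.$$

**The payoffs.** After merging $\mathsf g$ with $\mathsf o$, the state processes of the agents are independent Markov chains. Put $\omega=\kappa(N-1)/(24N)$ and $u^\circ=u-\frac13\|u\|\mathbf 1$. An agent using $(u,v)$ is at $\mathsf d$ with probability $1/4$ at all times. At each time $t\ge1$, it is at $\mathsf c_k$ with probability $\kappa u_k/4$ and at $\mathsf g$ with probability $\omega\|u\|$.

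For another agent $j$, the variable $1_{\{x_j(t)=\xi_l\}}-\frac13\sum_n1_{\{x_j(t)=\xi_n\}}$ has mean zero. Its product with $1_{\{x_j(t-1)=\xi_k\}}$ has mean $\frac\kappa6(1_{\{k=l\}}-\frac13)$. By independence, the expected bonus collected at $\mathsf g$ is zero at time 0, and at each later time it equals
$$\frac\kappa4\cdot\frac{N-1}{N^2}\cdot\frac\kappa6\langle u^\circ,v\rangle=\frac{\omega\kappa}{N}\langle u^\circ,v\rangle .$$
Define $(My)_k=y_{k-1}-2y_{k+1}$ and $b_0=(1-\beta)\mu_0(\mathsf g)/(\beta\omega)$. Up to an additive constant, $(1-\beta)J_i$ equals
$$-\frac\lambda8|u|^2+\beta\omega\Big[\frac\kappa N\langle u^\circ,v\rangle-\frac\lambda2(\|u\|+b_0)|v|^2\Big]+\frac{\beta\kappa^2}{16N}\sum_{j\ne i}\langle u,Mu^j\rangle .$$

The vector $v$ does not affect the other agents. Its optimal value is $\kappa u^\circ_+/(N\lambda(\|u\|+b_0))$, which is feasible for $\lambda\ge1$. Here and below, $0/0=0$. Substitute this value, and rescale by
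$$u=\tau y,\qquad b_0=\tau b,\qquad\tau=\frac{8\beta\omega\kappa^2}{9\lambda^2N^2}.$$
Since $\tau<1/10$, every $y\ge0$ with $|y|\le3$ is feasible. After division by $\lambda\tau^2/8$, the vectors $y^i$ form a Nash equilibrium for the payoffs
$$\Psi_b(y)+\frac\chi N\sum_{j\ne i}\langle y,My^j\rangle,\qquad\Psi_b(y)=-|y|^2+\frac{9|y^\circ_+|^2}{2(\|y\|+b)},\qquad\chi=\frac{\beta\kappa^2}{2\lambda}.$$

**Every agent is close to a unit vector.** Since $y^\circ_k\le\frac23y_k$,
$$\Psi_b(y)\le\Psi_0(y)\le-|y|^2+\frac{2|y|^2}{\|y\|}\le-|y|^2+2|y|\le1 .$$
It follows that the continuous function $\Psi_0$ attains its maximum 1 exactly at $\delta_1,\delta_2,\delta_3$. Also, $\Psi_0-\Psi_b\le2b$.

Let $Y=\max_i|y^i|$. Comparing with the deviation $y=0$ and using $|My|\le3|y|$, we get $Y\le2+3\chi Y$. Hence $Y\le3$ and $b\le6\sqrt3(1-\beta)/\beta$. Comparing with $\delta_1$ now gives
$$\Psi_0(y^i)\ge1-2b-54\chi .$$
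Choose $\beta$ close to 1, and then $\lambda_0$ large. By compactness, every $y^i$ then lies in any prescribed neighborhood of $\{\delta_1,\delta_2,\delta_3\}$, uniformly in $N\ge2$ and $\lambda\ge\lambda_0$.

**The contradiction.** For $k\ne l$, we have $\langle\delta_k-\delta_l,M(\delta_k-\delta_l)\rangle=1$. If the neighborhood is small, Lemma 2 therefore forces all $y^i$ to lie near the same $\delta_k$. Let agent 1 shift the coordinates of $y^1$ cyclically, so that it lies near $\delta_{k+1}$. This leaves $\Psi_b$ unchanged, and it raises every $\langle y^1,My^j\rangle$, $j\neq1$, from nearly 0 to nearly 1. The deviation is profitable. ∎

**Remark 2.** Arriving at $\mathsf g$ reveals a little about the signals of the other agents, provided that the agent knows which action brought it there. It is therefore costly to mix the three actions. Increasing $\lambda$ or $N$ shrinks the scale $\tau$ of this effect but does not remove it. The gains are very small, so the example obstructs only exact equilibria. It also shows that Assumption 3(a) cannot be dropped from Theorem 2.

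### 5.2 Proof of Theorem 3

**The model.** Let $\mathsf X=\{1,2,3,+,-\}$ and $\mathsf A=\{1,2,3\}$. Put
$$m(\mu)=\mu(+)-\mu(-),\qquad h(m)=\tfrac14\tanh(4\gamma m),\qquad\kappa=\tfrac14\min\{\gamma,1\}.$$
The transitions are
$$p(\pm|x,a,\mu)=\tfrac14\mp\tfrac12h(m(\mu)),\qquad p(k|x,a,\mu)=\tfrac16+\kappa1_{\{x=1\}}\big(1_{\{k=a\}}-\tfrac13\big).$$
The reward is zero at $\pm$, and
$$r(k,a,\mu)=2\mu(k)+3\mu(k-1)+1_{\{k=1\}}|m(\mu)|^s .$$
Assumptions 1 and 3(a),(c) hold, with $p_0=1/12$. Assumption 3(b) follows from
$$\|\Gamma_\pi(\mu)-\Gamma_\pi(\hat\mu)\|\le\gamma|m(\mu)-m(\hat\mu)|+\tfrac43\kappa|\mu(1)-\hat\mu(1)|.$$
Every invariant distribution satisfies $m=-h(m)$, and hence $\mu(\pm)=1/4$.

Give an agent the sign $\pm1$ in the states $\pm$, and the sign 0 otherwise. The vector of signs is a Markov chain that does not depend on the policies, and $m_t:=m(e_t)$ is its average. Moreover, after merging $+$ with $-$, the state processes of the agents are independent Markov chains.

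Only $u=\pi(1)$ affects the dynamics and the unregularized reward. Let $\bar u=\frac13\mathbf 1$ and $\theta(u)=\kappa(u(1)-\frac13)\in[-\frac1{12},\frac16]$. The vector $\ell^u_t$ of an agent's probabilities of being at $1,2,3$ satisfies
$$\ell^u_{t+1}=\tfrac16\mathbf 1+\kappa\,\ell^u_t(1)(u-\bar u).\tag{4}$$
In this subsection, set $(My)_k=2y_k+3y_{k-1}$. Then $\langle y,My\rangle=\frac12|y|^2$ whenever $y$ has zero sum. Up to an additive constant, the unregularized reward of agent $i$ is
$$G_N(\theta(u^i))+\frac1N\sum_{j\ne i}\sum_t\beta^t\langle\ell^{u^i}_t,M\ell^{u^j}_t\rangle,\qquad G_N(\theta)=\sum_t\beta^tE\big[|m_t|^s1_{\{x_i(t)=1\}}\big].\tag{5}$$
The next lemma describes $G_N$. Let $W_N=\sum_t\beta^tE|m_t|^s$, so that $0\le G_N\le W_N$.

**Lemma 3.** We have $W_N\asymp\varepsilon_N$. There are numbers $\alpha_j\in[0,1]$ with $\alpha_2>\beta\alpha_1$ such that, if $N\to\infty$ and $\mu_0(1)\to\frac16$, then
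$$\frac{G_N(\theta)}{W_N}\to\frac16\sum_{j\ge0}\alpha_j\theta^j\quad\text{uniformly on }\left[-\tfrac1{12},\tfrac16\right].$$

*Proof.* See Appendix 7.2. ∎

**Proof of (a).** Suppose that (a) fails for every $c>0$. Then, along a sequence $N\to\infty$, there are stationary symmetric $o(W_N)$-Nash equilibria, with $\pi(1)=u_N\to u$.

By stationarity, $\ell^{u_N}_t$ is constant in $t$. For a deviation $u'$, equation (4) gives
$$\sum_t\beta^t\ell^{u'}_t(1)=\frac{\mu_0(1)+\beta/(6(1-\beta))}{1-\beta\theta(u')}.$$
Thus, up to a constant, the reward (5) of the deviating agent is
$$A_N\langle\phi(u'),M(u_N-\bar u)\rangle+G_N(\theta(u')),\qquad\phi(u')=\frac{u'-\bar u}{1-\beta\theta(u')},\tag{6}$$
where $A_N$ is bounded above and away from zero.

We first show that $u=\bar u$. Suppose not, and let $y=M(u-\bar u)$, which has zero sum. Since $G_N\to0$, the vector $u$ maximizes $\langle u',y\rangle/(1-\beta\theta(u'))$ over $u'\in\mathsf U$. The maximum is positive because $\langle u,y\rangle=\frac12|u-\bar u|^2$. This ratio is a weighted average of its values at the actions in the support of $u'$. So every action in the support of $u$ attains the maximum and has $y_k>0$.

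In particular, the support of $u$ is not full, and there is $k$ with $u(k)>0=u(k-1)$. Then $y_k=2u(k)-\frac53\in(0,\frac13]$. This gives $u(k)>\frac56$, and hence $y_{k+1}\ge3u(k)-\frac53>\frac56$. All denominators lie in $[\frac56,\frac{13}{12}]$, so action $k+1$ is strictly better than action $k$. This is a contradiction.

Therefore $u_N\to\bar u$ and $\mu_0(1)\to\frac16$. The map $\phi$ is a homeomorphism from a neighborhood of $\bar u$ onto a neighborhood of 0 in the zero-sum plane. If $z=\kappa\phi(u')_1$, then $\theta(u')=z/(1+\beta z)$, and
$$F(z):=\sum_j\alpha_j\Big(\frac z{1+\beta z}\Big)^j=\alpha_0+\alpha_1z+(\alpha_2-\beta\alpha_1)z^2+O(z^3).$$
By Lemma 3, we can fix a small zero-sum vector $\zeta$ such that
$$\eta:=\tfrac12\big(F(\kappa\zeta_1)+F(-\kappa\zeta_1)\big)-F(0)>0.$$
Consider the two deviations $\phi^{-1}(\phi(u_N)\pm\zeta)$. When their gains are averaged, the first term of (6) cancels, and what remains is $(\eta/6+o(1))W_N$. This contradicts the choice of the sequence.

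**Proof of (b).** Consider a stationary Nash equilibrium. The law of $x_i(t)$ does not depend on the policies of the other agents, so neither does the regularization cost of agent $i$. Hence Lemma 2 applies to (5) with this cost included. The vectors $\ell^{u^i}_t-\ell^{u^j}_t$ have zero sum, so
$$\sum_t\beta^t|\ell_t^{u^i}-\ell_t^{u^j}|^2\le0 .$$
Since $\mu_0(1)>0$, equation (4) gives $u^i=u^j$ for all $i,j$. The unregularized rewards and the stationarity condition depend only on this common vector. By (a), some deviation therefore raises the unregularized reward by more than $c\varepsilon_N$. It raises the regularization cost by at most $\max\Omega/(1-\beta)\le c\varepsilon_N$, so it is profitable. ∎

## 6 Conclusion

In this paper, we have determined how much regularization the finite-agent game needs in order to have an exact stationary Nash equilibrium. For positive transition probabilities, the worst-case answer is of order $\varepsilon_N$, and no contraction condition is required. When some transition probabilities vanish, even the contraction condition and an arbitrarily strong quadratic regularizer can fail.

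Our existence proof is not constructive, and its constant depends on $p_0$. A question for future work is whether, for the entropy regularizer, positivity can be weakened to the condition that the support of $p(\cdot|x,a,\mu)$ does not depend on $\mu$.

## 7 Appendix

### 7.1 Proof of Lemma 1

In this proof, $e_t$ is the empirical distribution of a *reference population* in which all $N$ agents use $\pi$.

**Step 1: fluctuations.** We claim that
$$\sum_t\beta^t\big(E\|e_t-\mu\|^s+\|Ee_t-\mu\|\big)\le C\varepsilon_N.\tag{7}$$
The gain from smoothness here is the familiar one for expectations in mean-field models [7].

Given the past, $e_{t+1}$ is an average of $N$ independent unit vectors, and its mean is $\Gamma_\pi(e_t)$. Since $\Gamma_\pi(\mu)=\mu$, Minkowski's inequality gives
$$(E\|e_t-\mu\|^2)^{1/2}\le\min\Big\{2,\;CN^{-1/2}\sum_{j\le t}\gamma^j\Big\}.$$
This is at most $C(t+1)N^{-1/2}$ if $\gamma\le1$, and at most $C\min\{1,\gamma^tN^{-1/2}\}$ if $\gamma>1$. As $\varepsilon_N\ge N^{-s/2}$, this bounds the first term of (7). It also bounds the second when $s=1$.

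For $s>1$, expand $\Gamma_\pi$ around $Ee_t$ to obtain
$$\|Ee_{t+1}-\mu\|\le\gamma\|Ee_t-\mu\|+CE\|e_t-\mu\|^s,\qquad Ee_0=\mu .$$
If $\gamma\le1$, then $\|Ee_t-\mu\|\le C(t+1)^3N^{-s/2}$. If $\gamma>1$, then $\gamma^s>\gamma$, and so $\|Ee_t-\mu\|\le C\min\{1,\gamma^tN^{-1/2}\}^s$. This proves (7).

**Step 2: an agent without influence.** Consider an extra agent with an independent initial state of law $\mu$. It uses $\sigma$ and is driven by $(e_t)$, but it is not counted in $e_t$. Let $\tilde V(\sigma,w)$ be its reward. Write $P_\nu$ and $R_\nu$ for the kernel and reward vector of $\sigma$ at the mean-field term $\nu$. Then
$$\tilde V=\sum_t\beta^tE[\ell_t(R_{e_t}-w)],\qquad\bar V=\sum_t\beta^t\bar\ell_t(R_\mu-w),$$
where the row vectors $\ell_t,\bar\ell_t$ satisfy $\ell_0=\bar\ell_0=\mu$, $\ell_{t+1}=\ell_tP_{e_t}$ and $\bar\ell_{t+1}=\bar\ell_tP_\mu$.

We extend these formulas to complex arguments. Allow $|w(x)|\le\bar\Omega+1$, and allow each $\sigma(x)$ to be a complex vector with sum 1 within distance $p_0/2$ of $\mathsf U$. Put $\vartheta=1-p_0/2$. By Assumption 3(a), every complex row vector $z$ satisfies
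$$\|zP_\nu\|\le p_0\Big|\sum_xz(x)\Big|+\vartheta\|z\| .$$
Hence $\|\ell_t\|,\|\bar\ell_t\|\le2$, and both series define bounded holomorphic functions.

The difference $\Delta_t=\ell_t-\bar\ell_t$ has zero sum and satisfies
$$\Delta_{t+1}=\Delta_tP_\mu+\ell_t(P_{e_t}-P_\mu).\tag{8}$$
Thus $\|\Delta_t\|\le C\sum_{j<t}\vartheta^{t-j}\|e_j-\mu\|$. By Jensen's inequality and (7), $\sum_t\beta^tE\|\Delta_t\|^s\le C\varepsilon_N$.

Next write $\ell_t=\bar\ell_t+\Delta_t$. We apply Assumption 3(c) to the deterministic part, or Assumption 1 if $s=1$. To the other part we apply the inequality $ab\le C(a^s+b^s)$, valid for bounded $a,b\geq0$. This gives
$$\|E[\ell_t(P_{e_t}-P_\mu)]\|\le C\big(\|Ee_t-\mu\|+E\|e_t-\mu\|^s+E\|\Delta_t\|^s\big).$$
The same bound holds with $R$ in place of $P$. The discounted sum of the right side is $O(\varepsilon_N)$. Taking expectations in (8), we get $\sum_t\beta^t\|E\Delta_t\|\le C\varepsilon_N$. Therefore $|\tilde V-\bar V|\le C\varepsilon_N$ on the whole complex neighborhood. Cauchy's estimates give the required derivative bounds for $\bar V$ and $\tilde V-\bar V$.

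**Step 3: the influence of one agent.** It remains to bound $V-\tilde V$. Let agent 1 and the extra agent both use a real time-dependent policy $(\sigma_0,\sigma_1,\dots)$. Let $e'_t$ be the empirical distribution of the actual population, which contains agent 1.

We couple the actual population with the reference population and the extra agent. At time 0, agents $2,\dots,N$ agree in the two populations, the extra agent agrees with agent 1, and the remaining reference agent is drawn independently. At time $t$, match the two populations so that all but $N\|e'_t-e_t\|/2$ pairs have equal states. Couple the transition of agent 1 optimally with that of the extra agent. Let the reference partner of agent 1 move independently. Couple the transitions within every other pair optimally, independently across pairs. Both systems then have their correct laws.

Given the past, the mean of $e'_{t+1}-e_{t+1}$ has norm at most $\gamma\|e'_t-e_t\|+2/N$. The expected number of pairs that disagree at time $t+1$ is at most $1+CN\|e'_t-e_t\|$. Multiplied by $2/N^2$, this bounds the total conditional variance. Hence $b_t=E\|e_t'-e_t\|$ satisfies $b_0\le2/N$ and
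$$b_{t+1}\le\gamma b_t+C\sqrt{b_t/N}+C/N .$$
Fix $\hat\gamma>\max\{\gamma,1\}$. Young's inequality gives $b_{t+1}\le\hat\gamma b_t+C/N$, so $b_t\le C\min\{1,\hat\gamma^t/N\}$. Agent 1 and the extra agent have separated by time $t$ with probability at most $K_1\sum_{j<t}b_j$. Their expected rewards at time $t$ therefore differ by at most $C(t+1)\min\{1,\hat\gamma^t/N\}$.

This difference is affine in each of $\sigma_0,\dots,\sigma_t,w$ separately. So each first or mixed second derivative is bounded by a constant times its supremum. Setting all $\sigma_j=\sigma$, we find that $V-\tilde V$ and its derivatives up to order two are bounded by
$$C\sum_t\beta^t(t+1)^3\min\{1,\hat\gamma^t/N\}\le CN^{-\alpha}$$
for any $\alpha\in(0,1]$ with $\beta\hat\gamma^\alpha<1$.

If $\beta\gamma<1$, take $\hat\gamma<1/\beta$ and $\alpha=1$; then $N^{-\alpha}\le\varepsilon_N$. Otherwise take $\hat\gamma=\gamma^{3/2}$ and $\alpha=\ln(1/\beta)/(2\ln\gamma)$. Then $\beta\hat\gamma^\alpha=\beta^{1/4}<1$, and the term $t=\lceil\ln N/(2\ln\gamma)\rceil$ of $\varepsilon_N$ shows that $\beta N^{-\alpha}\le\varepsilon_N$. ∎

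### 7.2 Proof of Lemma 3

**Step 1: moments of $m_t$.** Given the past, the signs at time $t+1$ are i.i.d. with mean $-h(m_t)$ and second moment $1/2$. At time 0 they have mean zero. Hence
$$NEm_t^2\le v_t:=\frac12\sum_{j\le t}\gamma^{2j}.$$
For fixed $t$, induction and the central limit theorem show that $\sqrt Nm_t$ converges in law to a centered Gaussian of variance $v_t$. Its fourth moments are bounded, by the same induction. So $N^{s/2}E|m_t|^s\to c_sv_t^{s/2}$ for some $c_s>0$.

Put $W_{N,j}=\sum_{t\ge j}\beta^tE|m_t|^s$. We show that $\alpha_j:=\lim_NW_{N,j}/W_N$ exists. The bound $W_N\le C\varepsilon_N$ follows from (7).

Suppose first that $\beta\gamma^s<1$. By dominated convergence, $N^{s/2}W_{N,j}\to c_s\sum_{t\ge j}\beta^tv_t^{s/2}$. Thus $W_N\asymp\varepsilon_N$, and $\alpha_2-\beta\alpha_1$ is a positive multiple of
$$\sum_{t\ge2}\beta^t\big(v_t^{s/2}-v_{t-1}^{s/2}\big)>0 .$$

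Suppose next that $\beta\gamma^s\ge1$, so that $\gamma>1$. Jensen's inequality and the bound $|h(m)|\ge\gamma|m|-Cm^2$ give
$$E|m_{t+1}|\ge\gamma E|m_t|-C\gamma^{2t}/N.$$
Therefore $\gamma^{-t}E|m_t|\ge cN^{-1/2}-C\gamma^t/N$. It follows that $E|m_t|^s\ge c(\gamma^t/\sqrt N)^s$ as long as $\gamma^t/\sqrt N$ is below a small constant. Summing over these $t$ gives $W_N\ge c\varepsilon_N$ for large $N$. In this case $N^{s/2}\varepsilon_N\to\infty$, so any fixed number of terms of $W_N$ is negligible. Thus $\alpha_j=1$ for all $j$, and again $\alpha_2>\beta\alpha_1$.

**Step 2: expansion of $G_N$.** Let $I_t$ indicate that agent $i$ has sign 0 at time $t$. Each $I_t$ is a fair coin, independent of the past and of the simultaneous moves of the other agents. Given the entire sign process, the probability $z_t$ that $x_i(t)=1$ satisfies
$$z_0=2\mu_0(1)I_0,\qquad z_{t+1}=I_{t+1}\big(\tfrac13+2\theta z_t\big).$$
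Put $g_{t,j}=E\big[|m_t|^s\,\big|\,I_{t-j}=\dots=I_t=1\big]$. Solving the recursion gives
$$G_N(\theta)=\sum_{j\ge0}\theta^j\Big(\mu_0(1)\beta^jg_{j,j}+\frac16\sum_{t>j}\beta^tg_{t,j}\Big).\tag{9}$$

The conditioning in $g_{t,j}$ amounts to forcing the sign of agent $i$ to be zero at $j+1$ consecutive times. Couple this forced process, whose average is $m'_t$, with the original one. Let them agree before time $t-j$, and couple the signs of each agent optimally afterwards. If $n$ signs disagree at one step, the number at the next step is dominated by $1+\mathrm{Bin}(N,\min\{1,\gamma n/N\})$. Hence $E|m_t-m'_t|^2\le C_j/N^2$, with $C_j$ independent of $t$ and $N$. By Minkowski's inequality,
$$\Big|\Big(\sum_{t\ge j}\beta^tg_{t,j}\Big)^{1/s}-W_{N,j}^{1/s}\Big|\le\frac{C_j}N=o\big(W_N^{1/s}\big),$$
because $W_N^{1/s}\ge cN^{-1/2}$.

So, when $\mu_0(1)\to\frac16$, the coefficient of $\theta^j$ in (9), divided by $W_N$, converges to $\alpha_j/6$. This ratio is at most $2^{j+1}$, since $g_{t,j}\le2^{j+1}E|m_t|^s$. As $|\theta|\le\frac16$, the convergence of the series is uniform. ∎
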